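\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\eps}{\epsilon}
\newcommand{\ph}{\varphi}
\newcommand{\stopproof}{\hfill$\Box$\par\medskip}

\begin{document}
\begin{center}
{\bf A Short Proof of the Asymptotics of the Kernel Estimator of a\\
Linear Multiplier for Processes Driven by a Hermite Process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Abstract:} For the model
$$dX_t=\theta(t)X_t\,dt+\eps\,dZ_t^{q,H},\qquad X_0=x_0,\quad 0\le t\le T,$$
driven by a Hermite process, Prakasa Rao (2026) obtained the uniform
consistency, a rate of convergence and the asymptotic distribution of a kernel
estimator as $\eps\to0$. We derive all three results from one identity: after
an integration by parts, the estimator is a constant plus a Wiener integral of
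a non-random function. Neither Gronwall's lemma nor a maximal inequality is
needed. The argument also identifies the limit law.

\head{Keywords:} Kernel estimator, Linear multiplier, Hermite process, Small
noise, Adjoint equation.

\head{Mathematics Subject Classification 2020:} Primary 60G18, Secondary 62G05.

\section{Introduction}

Kernel estimation of the trend of a dynamical system perturbed by a small
Brownian noise is treated in Kutoyants (1994). Mishra and Prakasa Rao
(2011a,b) carried the method over to fractional Brownian motion, Marie (2019)
to reflected fractional equations, and Prakasa Rao (2024) to general Gaussian
noise. Hermite processes have the covariance of a fractional Brownian motion
with long memory but need not be Gaussian. Prakasa Rao (2026), cited below as
[PR], studied the estimation of a linear multiplier under such noise.

The proofs in the last three papers start by comparing the observed path with
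the noiseless one. Gronwall's lemma bounds the distance between them, and a
moment bound for the supremum of the noise is then called for. In [PR] the
error of the estimator is split into three terms, which are estimated once in
mean square, for the risk, and a second time in probability, for the limit law.

Our aim is to prove the main results of [PR], its Theorems 4.1--4.3, without
comparing paths. Since both the equation and the estimator are linear, the
drift can be transferred from the process to the kernel. Its only effect on the
random part of the estimator is to add a bounded non-random function to the
rescaled kernel (Lemma 3.1). The isometry for Wiener integrals disposes of this
function, and the rate and the limit law are then read off from the same
inequality. Two points in the statements of [PR] need correction; they are
explained at the end of Section 4.

The device behind Lemma 3.1, pairing a linear system with its backward adjoint
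equation, is classical in linear filtering (cf.\ Kalman and Bucy (1961),
Lindquist (1972)). It is the dual form of the variation of constants formula.
Our treatment of the bias is the usual one (cf.\ Prakasa Rao (1983)), as in
[PR]. For fractional Brownian motion, Marie (2019, Proposition 3.8) also
combines mean square remainders with the exact law of the noise term. The
contribution here is the use of the adjoint equation to shorten the proof.

\section{Hermite Processes}

Let $q\ge1$ be an integer, $H\in(\frac12,1)$, and $W$ a two-sided Brownian
motion. The Hermite process $Z=Z^{q,H}$ is the multiple Wiener integral
$$Z_t=c(q,H)\int_{\mathbb R^q}\Big(\int_0^t\prod_{j=1}^q
(s-y_j)_+^{-\frac12-\frac{1-H}{q}}\,ds\Big)dW_{y_1}\cdots dW_{y_q},
\qquad t\ge0,$$
normalized by $EZ_1^2=1$. We use only the following standard facts (cf.\ Tudor
(2013) for (i), Maejima and Tudor (2007) for (ii)). Throughout, $\|\cdot\|_2$
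is the norm of $L^2(\Omega)$.

\medskip
(i) $Z_0=0$, and $Z$ has a continuous version, which we fix. It is self-similar
with stationary increments: for $c\ge0$ and $h>0$, the process
$\{h^{-H}(Z_{c+hu}-Z_c),\,u\ge0\}$ has the same finite dimensional
distributions as $Z$.

(ii) For bounded measurable non-random $f$ with compact support in
$[0,\infty)$, the Wiener integral $\int f\,dZ$ is centered, is linear in $f$,
equals $Z_s-Z_r$ for $f=1_{(r,s]}$, and satisfies
\begin{equation}\label{iso}
\Big\|\int f\,dZ\Big\|_2^2=H(2H-1)\iint f(u)f(v)|u-v|^{2H-2}\,du\,dv .
\end{equation}

We record three familiar consequences. First, comparing $f$ with a constant in
\eqref{iso} gives
\begin{equation}\label{sup}
\Big\|\int_0^T f\,dZ\Big\|_2\le T^H\sup|f|.
\end{equation}
Secondly, if $g$ is Lipschitz on $[0,T]$ and $g(T)=0$, then
\begin{equation}\label{parts}
\int_0^T g\,dZ=-\int_0^T g'(s)Z_s\,ds\quad\mbox{a.s.}
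\end{equation}
Indeed, $\sum g(s_{i-1})(Z_{s_i}-Z_{s_{i-1}})=-\sum Z_{s_i}(g(s_i)-g(s_{i-1}))$
for any partition of $[0,T]$. As the mesh tends to zero, the left side
converges in $L^2$ by \eqref{sup}, and the right side converges pathwise.
Thirdly, for $f$ as in (ii), $c\ge0$ and $h>0$,
\begin{equation}\label{scale}
h^{-H}\int f\Big(\frac{s-c}{h}\Big)dZ_s
\quad\mbox{has the same law as}\quad\int f\,dZ.
\end{equation}
For step functions this is (i). A general $f$ is the a.e.\ limit of uniformly
bounded step functions on a fixed interval, and both integrals then converge in
$L^2$ by \eqref{iso} and dominated convergence.

\section{Preliminaries}

Fix $x_0\in\mathbb R$ and suppose that

\medskip
\noindent$(A_1)$ $\theta$ is measurable and $|\theta|\le L$ on $[0,T]$.
\medskip

\noindent The observed process is the continuous solution of
\begin{equation}\label{sde}
X_t=x_0+\int_0^t\theta(s)X_s\,ds+\eps Z_t,\qquad 0\le t\le T.
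\end{equation}
It exists and is unique because, path by path, \eqref{sde} is a linear ordinary
differential equation for $X-\eps Z$. As usual, $\int f\,dX$ means
$\int f\theta X\,ds+\eps\int f\,dZ$. The noiseless solution and its trend are
$$x_t=x_0\exp\Big(\int_0^t\theta(v)\,dv\Big),\qquad J(t)=\theta(t)x_t.$$

\head{Lemma 3.1:} {\it Assume $(A_1)$. For a bounded measurable function $f$ on
$[0,T]$, put
$$g(s)=\int_s^T f(r)\theta(r)\exp\Big(\int_s^r\theta(v)\,dv\Big)dr.$$
Then $\sup|g|\le Le^{LT}\int_0^T|f|\,ds$ and, almost surely,}
\begin{equation}\label{key}
\int_0^T f\,dX=\int_0^T fJ\,ds+\eps\int_0^T(f+g)\,dZ.
\end{equation}

\head{Proof:} The bound is immediate. The function $g$ is Lipschitz, and
$$g'=-\theta(f+g)\ \mbox{ a.e.},\qquad g(T)=0,\qquad
x_0\,g(0)=\int_0^T fJ\,ds.$$
The function $V=X-\eps Z$ is absolutely continuous with $V_0=x_0$ and
$V'=\theta X$ a.e. Therefore
$$(gV)'=g'(X-\eps Z)+g\theta X=-f\theta X-\eps g'Z\quad\mbox{a.e.}$$
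Integrating over $[0,T]$ and using \eqref{parts}, we get
$\int_0^T f\theta X\,ds=\int_0^T fJ\,ds+\eps\int_0^T g\,dZ$. Now add
$\eps\int_0^T f\,dZ$ to both sides.\stopproof

\section{Main Results}

Fix $L_1>0$. For an integer $m\ge0$, write $\Theta_m(L)$ for the set of $m$
times differentiable functions on $[0,T]$ such that
$$|\theta(t)|\le L,\qquad|\theta^{(m)}(t)-\theta^{(m)}(s)|\le L_1|t-s|,
\qquad s,t\in[0,T].$$
These functions satisfy $(A_1)$. The kernel $G$ is bounded, measurable and zero
outside $[A,B]$, where $A<0<B$. For an integer $k\ge0$, consider the conditions

\medskip
\noindent$(A_2)$ $\int G(u)\,du=1$;

\noindent$(A_3)$ $\int u^jG(u)\,du=0$ for $1\le j\le k$.
\medskip

\noindent With a bandwidth $\ph_\eps>0$, the estimator of [PR] is given by
\begin{equation}\label{est}
\hat\theta_tX_t=\frac1{\ph_\eps}\int_0^T
G\Big(\frac{s-t}{\ph_\eps}\Big)dX_s .
\end{equation}
The theorems involve only this product, so we denote the right side by
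$\hat J_\eps(t)$. They are numbered as in [PR]. Fix $0<a\le b<T$.

\head{Theorem 4.1:} {\it Assume $(A_2)$. If $\ph_\eps\to0$ and
$\eps^2\ph_\eps^{2H-2}\to0$, then}
$$\lim_{\eps\to0}\ \sup_{\theta\in\Theta_0(L)}\ \sup_{a\le t\le b}
E_\theta|\hat J_\eps(t)-J(t)|^2=0.$$

\head{Theorem 4.2:} {\it Assume $(A_2)$ and $(A_3)$, and let
$\ph_\eps=\eps^{1/(k+2-H)}$. Then}
$$\limsup_{\eps\to0}\ \sup_{\theta\in\Theta_{k+1}(L)}\ \sup_{a\le t\le b}
\eps^{-\min\left(2,\frac{2(k+1)}{k+2-H}\right)}
E_\theta|\hat J_\eps(t)-J(t)|^2<\infty.$$

\head{Theorem 4.3:} {\it Under the assumptions of Theorem 4.2, let
$\theta\in\Theta_{k+1}(L)$ and $0<t<T$, and put
$$\mu(t)=\frac{J^{(k+1)}(t)}{(k+1)!}\int G(u)u^{k+1}du,\qquad
\xi=\int_0^{B-A}G(A+u)\,dZ_u.$$
Then, as $\eps\to0$,
$$\eps^{-\frac{k+1}{k+2-H}}
\big(\hat J_\eps(t)-J(t)-\ph_\eps^{k+1}\mu(t)\big)\longrightarrow\xi
\quad\mbox{in distribution}.$$
The limit has mean zero and variance}
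$$\sigma_H^2=H(2H-1)\iint G(u)G(v)|u-v|^{2H-2}\,du\,dv.$$

\head{Remarks on the statements:} (a) The class $\Theta_0(L)$ is described
twice in [PR], first by the bound $L$ alone and then as the case $m=0$ of the
definition above. The Lipschitz condition is used in (5.3) of that paper, and
we adopt it. With the bound alone, or with $L_1$ allowed to depend on $\theta$,
Theorem 4.1 is false for $x_0\ne0$. To see this, fix $\eps$ and $t$, and take
smooth functions $0\le\theta_n\le L$ with $\theta_n(t)=L$ and supports
shrinking to $\{t\}$. Then $J(t)\to Lx_0$, while
$E_{\theta_n}\hat J_\eps(t)\to0$ by \eqref{key}. So the supremum of the risk is
at least $L^2x_0^2$ for every $\eps$.

(b) In [PR], Theorem 4.3 is stated for $k>1$, with an undefined parameter $K$
that should be $1$, and with the centering $\mu(t)$ instead of
$\ph_\eps^{k+1}\mu(t)$. That centering shifts the normalized error by
$(1-\ph_\eps^{-k-1})\mu(t)$. Hence it agrees with ours if $\mu(t)=0$ and gives
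no limit otherwise. The restriction to interior points $t$ is implicit in the
change of variables in (5.6) of [PR].

\section{Proofs of Theorems}

The constants $C$, and those implied by $O(\cdot)$, do not depend on $\eps$, on
the time points, or on the choice of $\theta$ in the class considered. We first
check that $J$ inherits the smoothness of $\theta$ uniformly over the class, a
fact which [PR] uses without proof.

\head{Lemma 5.1:} {\it For $\theta\in\Theta_m(L)$ and $s,t\in[0,T]$, we have
$|J^{(m)}(t)|\le C$ and $|J^{(m)}(t)-J^{(m)}(s)|\le C|t-s|$.}

\head{Proof:} The Taylor polynomial $P$ of degree $m$ of $\theta$ at $t$ is
bounded by $L+L_1T^{m+1}$ on $[0,T]$. All norms on the polynomials of degree at
most $m$ are equivalent, so
$|\theta^{(j)}(t)|\le\sup_{[0,T]}|P^{(j)}|\le C$ for $j\le m$. Thus
$x,\theta,\dots,\theta^{(m)}$ are uniformly bounded and uniformly Lipschitz.
Since $x'=\theta x$, the function $J^{(m)}$ is a fixed polynomial in
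them.\stopproof

Write $\ph=\ph_\eps$, and let $\eps$ be so small that
$[a+A\ph,\,b+B\ph]\subset[0,T]$. For $t\in[a,b]$, Lemma 3.1 with
$f(s)=\ph^{-1}G((s-t)/\ph)$ reads
\begin{equation}\label{exact}
\hat J_\eps(t)=\int G(u)J(t+\ph u)\,du+\eps\ph^{H-1}\xi_{\eps,t}
+\eps\int_0^Tg\,dZ,
\end{equation}
where $\xi_{\eps,t}=\ph^{-H}\int_0^TG((s-t)/\ph)\,dZ_s$. By \eqref{scale} with
$c=t+A\ph$ and $h=\ph$, the variable $\xi_{\eps,t}$ has exactly the law of
$\xi$. This law has mean zero and, by \eqref{iso}, variance $\sigma_H^2$.
Moreover, \eqref{sup} and the bound on $g$ give
\begin{equation}\label{rem}
\Big\|\int_0^Tg\,dZ\Big\|_2\le T^HLe^{LT}\int|G(u)|\,du .
\end{equation}

\head{Proof of Theorem 4.1:} By $(A_2)$ and Lemma 5.1 with $m=0$, the first
term on the right of \eqref{exact} is $J(t)+O(\ph)$. Hence
$$\|\hat J_\eps(t)-J(t)\|_2\le C\ph+\sigma_H\,\eps\ph^{H-1}+C\eps,$$
and the right side tends to zero.\stopproof

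\head{Proof of Theorem 4.2:} Expand $J(t+\ph u)$ to order $k+1$ by Taylor's
formula. By $(A_2)$, $(A_3)$ and Lemma 5.1 with $m=k+1$, the first term on the
right of \eqref{exact} is $J(t)+\ph^{k+1}\mu(t)+O(\ph^{k+2})$, and
$|\mu(t)|\le C$. Since $\eps=\ph^{k+2-H}$, dividing \eqref{exact} by
$\ph^{k+1}$ and using \eqref{rem} yields
\begin{equation}\label{final}
\big\|\ph^{-(k+1)}\big(\hat J_\eps(t)-J(t)\big)-\mu(t)-\xi_{\eps,t}\big\|_2
\le C(\ph+\ph^{1-H}).
\end{equation}
As $\|\xi_{\eps,t}\|_2=\sigma_H$, it follows that
$E_\theta|\hat J_\eps(t)-J(t)|^2\le C\ph^{2(k+1)}=C\eps^{2(k+1)/(k+2-H)}$.
This exponent is less than $2$ because $H<1$, so it is the minimum in the
statement.\stopproof

\head{Proof of Theorem 4.3:} Take $a=b=t$. By \eqref{final}, the normalized
error differs from $\xi_{\eps,t}$ by a term tending to zero in $L^2$. Since
$\xi_{\eps,t}$ has the law of $\xi$ for all small $\eps$, the normalized error
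converges to $\xi$ in distribution.\stopproof

\section{Estimation of the Multiplier $\theta(\cdot)$}

The proof of the main results is complete. They concern the product
$\theta(t)x_t$, and we note finally that a truncation transfers the rate to
$\theta(t)$ itself. Let $\bar\theta_t$ be the point of $[-L,L]$ nearest to
$\hat J_\eps(t)/X_t$, with $\bar\theta_t=0$ if $X_t=0$.

\head{Corollary 6.1:} {\it If $x_0\ne0$, then under the assumptions of
Theorem 4.2,}
$$\sup_{\theta\in\Theta_{k+1}(L)}\ \sup_{a\le t\le b}
E_\theta|\bar\theta_t-\theta(t)|^2=O\big(\eps^{2(k+1)/(k+2-H)}\big).$$

\head{Proof:} Since $|\theta(t)|\le L$, we have
$|X_t|\,|\bar\theta_t-\theta(t)|\le|\hat J_\eps(t)-\theta(t)X_t|$. Hence
$$|x_t|\,|\bar\theta_t-\theta(t)|\le|\hat J_\eps(t)-J(t)|+3L|X_t-x_t|.$$
Lemma 3.1 with $f=1_{(0,t]}$ and \eqref{sup} give $\|X_t-x_t\|_2\le C\eps$.
As $|x_t|\ge|x_0|e^{-LT}$, the claim follows from Theorem 4.2.\stopproof

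Section 6 of [PR], which is separate from its main results, states a faster
rate for a different estimator of $\theta(t)$. We do not claim that rate: the
factor $\ph_\eps^{-2}$ in the term $D_3$ there is omitted when the bounds are
combined.

\head{References:}
\begin{description}
\item Kalman, R.E. and Bucy, R.S. (1961) New results in linear filtering and
prediction theory, {\it J. Basic Engineering}, {\bf 83}, 95--108.

\item Kutoyants, Y.A. (1994) {\it Identification of Dynamical Systems with
Small Noise}, Kluwer, Dordrecht.

\item Lindquist, A. (1972) A theorem on duality between estimation and control
for linear stochastic systems with time delay, {\it J. Math. Anal. Appl.},
{\bf 37}, 516--536.

\item Maejima, M. and Tudor, C. (2007) Wiener integrals with respect to the
Hermite process and a non-central limit theorem, {\it Stoch. Anal. Appl.},
{\bf 25}, 1043--1056.

\item Marie, N. (2019) Nonparametric estimation of the trend in reflected
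fractional SDE, arXiv:1907.09232.

\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011a) Nonparametric estimation of
trend for stochastic differential equations driven by fractional Brownian
motion, {\it Stat. Inference Stoch. Process.}, {\bf 14}, 101--109.

\item Mishra, M.N. and Prakasa Rao, B.L.S. (2011b) Nonparametric estimation of
linear multiplier for fractional diffusion processes, {\it Stoch. Anal. Appl.},
{\bf 29}, 706--712.

\item Prakasa Rao, B.L.S. (1983) {\it Nonparametric Functional Estimation},
Academic Press, New York.

\item Prakasa Rao, B.L.S. (2024) Nonparametric estimation of linear multiplier
in stochastic differential equations driven by general Gaussian processes,
{\it J. Nonparametric Stat.}, {\bf 36}, 981--993; arXiv:2209.02144.

\item Prakasa Rao, B.L.S. (2026) Nonparametric estimation of linear multiplier
for processes driven by a Hermite process, arXiv:2602.16223.

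\item Tudor, C. (2013) {\it Analysis of Variations for Self-similar Processes},
Springer, Cham.
\end{description}
\end{document}
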